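# Market Loyalty at High Stakes Follows the Probability of Trading, Not the Return

Claude

*Autonomous unpublished manuscript*

## Abstract

Traders who learn from their own returns where to trade can become loyal to one double auction market, and a loyal population can earn more than in Nash equilibrium. We ask what such traders end up maximising when the intensity of choice $\beta$, or equivalently the scale of returns, is large. We study the exact infinite-population dynamics of the model of Alorić, Sollich, McBurney and Galla, with Gaussian orders and a common forgetting rate for all actions. As $\beta\to\infty$, uniformly for forgetting rates bounded away from one, traders maximise the probability of trading, whatever a trade is worth. Fully adaptive traders therefore abandon all but the least biased markets. With two oppositely biased markets, the mean return tends to that of traders who choose at random, and this exceeds the envy-free Nash return. For fixed memory and two symmetric trader types, the limiting imbalances between these markets are exactly the solutions of a Curie–Weiss equation with an explicit coupling. Numerical evaluation of one integral then shows that asymmetric steady states exist at the standard parameters and large $\beta$, where Fokker–Planck theory finds only a symmetric state.

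## Introduction

Alorić, Sollich, McBurney and Galla [1] introduced a model in which zero-intelligence traders choose between double auctions by reinforcement learning. Above a threshold intensity of choice $\beta$, the population splits into groups with long-lived loyalties. Some groups are return-oriented, while others are volume-oriented and accept worse prices. In the cases computed in [1], the mean return exceeds that of the envy-free Nash equilibrium, and it rises with $\beta$ beyond the threshold.

This leaves a puzzle. Large $\beta$ describes traders who respond to very small differences in return, or who play for very high stakes. Yet they do not appear to approach the equilibrium of the game they are playing. Are they solving some other game?

Later work on the model has relied on simulations and on the Fokker–Planck approximation. Nicole and Sollich [2] recover Nash equilibria in a limit where unchosen actions are no longer forgotten. Alorić and Sollich [3] study fragmented and consolidated states at long memory. Nicole, Alorić and Sollich [4] find numerically that a fair market dominates two symmetrically biased ones. Loyalty generated by logit choice and discounted rewards goes back to Weisbuch, Kirman and Herreiner [5].

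Outside this setting, it is known that learning from one's own payoffs need not maximise their mean. Examples are the maxmin behaviour found by Sarin and Vahid [6] and the hot stove effect of Denrell and March [7], in which bad outcomes decide when an action is abandoned. Our mechanism belongs to this family. Xu and Yun [8] obtain exact choice frequencies for a single agent with fading memory, unit rewards and a proportional choice rule. We know of no earlier result that identifies the large-$\beta$ steady states of the exact dynamics of [1].

We show that the traders solve the *volume game*, in which the payoff of an action is the probability that it leads to a trade. This holds uniformly in the forgetting rate $r\le r_0<1$, so it includes the long-memory regime of [1, 3, 4]. In the symmetric two-type model the volume game leaves the market shares undetermined, and we compute at fixed $r$ which shares are selected. The Results section defines the model and states three theorems. The Discussion describes their scope, and the proofs are in the Methods section.

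## Results

### Model of Traders and Markets

**Markets.** We work with an infinite population. Bids and asks are Gaussian, with means $\mu_b>\mu_a$ and a common variance. Market $m$ has bias $\theta_m$ and sets the price $(\mu_a+\mu_b)/2+\theta_m(\mu_b-\mu_a)$. The surplus of an order (bid minus price, or price minus ask) is then Gaussian with mean $(\mu_b-\mu_a)(\frac12\pm|\theta_m|)$. The sign $+$ refers to the side that the market favours.

An order is valid if its surplus is positive. Let $Q_m^\pm$ be the probability of this, $G_m^\pm$ the law of the surplus of a valid order, and $\bar S_m^\pm$ its mean. Then $Q_m^-$ decreases strictly with $|\theta_m|$. For $\theta_m\ne0$ we have $Q_m^-<Q_m^+$ and $\bar S_m^-<\bar S_m^+$.

Valid orders are matched at random. If fractions $N_m^\pm$ of the population submit orders on the two sides, the traded volume and the *fill probabilities* are

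$$v_m=\min(Q_m^+N_m^+,\;Q_m^-N_m^-),\qquad f_m^\pm=v_m/N_m^\pm. \tag{1}$$

A trader scores her surplus if she trades, and zero otherwise. The mean return of the population is $R=\sum_m v_m(\bar S_m^++\bar S_m^-)$.

**Traders.** A trader holds an attraction $A_\gamma\ge0$ to each of $K\ge2$ actions, and chooses $\gamma$ with probability proportional to $e^{\beta A_\gamma}$. If she chooses $\gamma$ and scores $S$, she updates

$$\mathbf A\mapsto\lambda\mathbf A+rS\,\mathbf e_\gamma,\qquad\lambda=1-r. \tag{2}$$

We consider both variants from [1].

- In the *fully adaptive model*, an action is a market together with a side. We allow any finite number of markets.
- In the *reduced model*, an action is one of two markets with $\theta_1=-\theta_2<0$. Half of the traders (type 1) buy with probability $p\in(\frac12,1)$, and the other half (type 2) buy with probability $1-p$.

The *standard parameters* of [1] are $\mu_b-\mu_a=1$, unit variance, $|\theta_m|=0.2$, $p=0.8$ and $r=0.1$.

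**Steady states.** For fixed fill probabilities, (2) is a Markov chain with a unique stationary law (Lemma 1). Write $w_\gamma$ for the stationary frequency of action $\gamma$. A *steady state* is a set of fractions $N_m^\pm>0$ that is reproduced by these frequencies. It corresponds to a stationary solution of the master equation of [1], with no expansion in $r$.

### A Single Trader at High Stakes

Let the score of action $\gamma$ have law $q_\gamma\delta_0+f_\gamma G_\gamma$, where $q_\gamma=1-f_\gamma$. Fix constants $D$ and $0<f_*\le\bar f<1$. We call the laws *admissible* if $f_\gamma\le\bar f$ and each $G_\gamma$ has a density on $(0,\infty)$ bounded by $D$, with

$$G_\gamma([1,2])\ge1/D,\qquad e^{-Ds^2}\le G_\gamma([s,\infty))\le De^{-s^2/D}\quad(s\ge1).$$

All score laws of a given market model are admissible with common constants. Put

$$L=\log\beta,\qquad h=-\log\lambda,\qquad \kappa(f)=\frac{-\log(1-f)}{h},\qquad\Lambda=\max(\beta^{1/3},r\beta),$$

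and write $\kappa_\gamma=\kappa(f_\gamma)$.

**Theorem 1.** *Fix $r_0<1$. There are $C$ and $\beta_0$, depending only on $K,D,f_*,\bar f,r_0$, such that the following holds for all $\beta\ge\beta_0$, all $r\in(0,r_0]$ and all admissible laws. If $f_\delta\ge f_*$, then every action $\gamma$ satisfies*

$$w_\gamma\le L^{C/h}\,\Lambda^{-(\kappa_\delta-\kappa_\gamma)}+C/\beta. \tag{3}$$

*In particular, if $f_{\max}=\max_\gamma f_\gamma\ge f_*$, then*

$$\sum_\gamma w_\gamma\,(f_{\max}-f_\gamma)\le C\,\frac{\log\log\beta}{\log\beta}. \tag{4}$$

The intuition is that a loyal trader has forgotten her alternatives, so even a poor trade keeps her loyal. She leaves only after a run of zero scores has almost erased her attraction. Shrinking it by a factor $\Lambda$ takes $(\log\Lambda)/h$ zeros, and such a run has probability $\Lambda^{-\kappa_\gamma}$. The size of her past returns changes the required length only by $O(1/h)$, whereas the fill probability sets the exponent.

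**Failure of the Fokker–Planck description.** The Fokker–Planck equation of [1] involves only the first two moments of each score law. Take two truncated Gaussians with different ratios of squared mean to second moment. By adjusting their scales and fill probabilities, we obtain two score laws with the same first two moments and $f_1>f_2$. The Fokker–Planck equation gives $w_2=\frac12$ by symmetry. For any fixed, sufficiently large $\beta$, however, (3) gives $\limsup_{r\to0}w_2\le C/\beta$.

The approximation can therefore misjudge the sizes of the loyalty groups even as $r\to0$. Similar failures are known for rare events in birth–death processes [9].

### Steady States of the Population

By (4), limits of steady states are equilibria of the volume game. This has the following consequences.

**Theorem 2.** *Consider any sequence of steady states of either model with $\beta\to\infty$, where $r\in(0,r_0]$ may vary arbitrarily and $r_0<1$. Then $N_m^+-N_m^-\to0$ at every market. In the fully adaptive model, $N_m^\pm\to0$ at every market that does not minimise $|\theta_m|$. In both models*

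$$R\to R_\infty=\tfrac12\,Q^-(\bar S^++\bar S^-), \tag{5}$$

*where the right side is evaluated at a least biased market.*

**Returns.** Take two markets with opposite nonzero biases. At $\beta=0$ traders choose at random, both markets are balanced, and the return is exactly $R_\infty$. So the return, which was observed in [1] to fall and then rise with $\beta$, comes back to its starting value.

In the envy-free Nash equilibrium, $f^+\bar S^+=f^-\bar S^-$. This forces $f^+<f^-$, so (1) gives $f^-=Q^-$, and the return is $R_{\rm Nash}=Q^-\bar S^-$. Hence

$$\frac{R_\infty}{R_{\rm Nash}}=\frac{\bar S^++\bar S^-}{2\bar S^-}>1.$$

At the standard parameters, $R_\infty\approx0.627$ and $R_{\rm Nash}\approx0.567$.

This explains the cooperative gain at high stakes. Return maximisers crowd the favoured side until unmatched orders cancel its price advantage. Loyal traders ignore that advantage, so they do not compete it away.

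### Market Shares

In the reduced model, every division of the population into two balanced markets is an equilibrium of the volume game. The size of the returns selects among these divisions at the next order.

Write $Q=Q^-$. Call market $g$ the *home* market of type $g$, since it favours that type's usual side. At a balanced market the score law is $(1-Q)\delta_0+QG$, where $G$ is

$$G_{\rm home}=pG^++(1-p)G^-\qquad\text{or}\qquad G_{\rm away}=(1-p)G^++pG^-.$$

For independent scores $S_k$ with law $(1-f)\delta_0+fG$, define

$$W=\sum_{k\ge0}r\lambda^kS_k,\qquad\varepsilon(f,G)=\mathbb E\,\frac1{1+e^{\beta W}}. \tag{6}$$

Here $W$ is the attraction of a permanently loyal trader. Define the coupling

$$J(\beta,r)=\frac1{2(2p-1)}\log\frac{\varepsilon(Q,G_{\rm away})}{\varepsilon(Q,G_{\rm home})}. \tag{7}$$

For fixed $r$ it stays bounded as $\beta\to\infty$ (Lemma 4). Let $n_m$ be the fraction of traders at market $m$, and let $M=n_1-n_2$.

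**Theorem 3.** *In the reduced model, fix $r\in(0,1)$ and let $\beta\to\infty$ along a sequence on which $J(\beta,r)\to J$. Every limit point of the imbalances of steady states solves*

$$M=\tanh(JM). \tag{8}$$

*Conversely, each solution of (8) is the limit of the imbalances of some steady states along this sequence. When the imbalance tends to $M$,*

$$R=R_\infty\left[1-\frac{(1-Q)\,hJ\,(1-M^2)}{Q\log\beta}+o\!\left(\frac1{\log\beta}\right)\right]. \tag{9}$$

*If $r\le\frac12$, then*

$$\left|2(2p-1)J-\frac Ih\right|\le\frac h3\log\frac1{1-Q}-\log\!\left(1-(1-Q)^{\lfloor(\log2)/h\rfloor}\right), \tag{10}$$

*where*

$$I=\int_0^\infty\log\frac{\varphi_{\rm away}(u)}{\varphi_{\rm home}(u)}\,\frac{du}u>0,\qquad\varphi_\bullet(u)=1-Q+Q\!\int e^{-us}G_\bullet(ds).$$

Equation (8) is the Curie–Weiss equation. For $J\le1$ the markets share the traders equally in the limit. For $J>1$ there are also two asymmetric limits, in which the smaller market keeps a positive share. By (9), these states earn slightly more than the symmetric one. By (10), they always occur for sufficiently long memory.

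**The standard parameters.** Here quadrature gives $I\approx0.147$ (see Methods). Then (10) gives $1.13<J<1.20$ at $r=0.1$, and $0.69<J<0.82$ at $r=0.15$.

At $r=0.1$ the exact dynamics therefore has at least three steady states for all sufficiently large $\beta$. In two of them, one market holds about four fifths of the traders. The Fokker–Planck phase diagram of [1] instead has a single steady state whenever $r$ exceeds about $0.054$.

## Discussion

At high stakes, the return-oriented and volume-oriented groups of [1] follow the same criterion. Both stay where they trade most often, and one of them happens to be paid more for it. This accounts for the gain over Nash equilibrium. It also gives markets a reason to be fair: among fully adaptive traders, a market that is less biased than all its rivals takes the whole population in the limit.

The results have several limitations. They concern steady states of an infinite population, and say nothing about stability or relaxation times. We give no numerical value for $\beta_0$, and (9) shows that convergence is only logarithmic, so the results need not describe simulations at moderate $\beta$. Theorem 3 identifies the limiting imbalances but does not count the steady states near each one. For fully adaptive traders, we have not determined how equally biased markets divide the population.

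**Outlook.** The proof of Theorem 1 uses the fact that unchosen actions are forgotten at the full rate $r$. Since [2] obtains ordinary Nash equilibria in a limit where this forgetting vanishes, it would be interesting to locate the crossover between the two games. Another open question is whether the symmetric state loses stability exactly at $J=1$.

## Methods

Throughout, $\beta$ is large, $|\mathbf A|=\max_\gamma A_\gamma$, and a *trade* is a round with positive score. Positive constants $c,C$ may change from line to line. Until the end of the proof of Theorem 2 they do not depend on $r$. Since $r\le h\le Cr$, the factors $C$, $1/r$ and $e^{C/r}$ can all be absorbed into $L^{C/h}$.

### The Stationary Law

**Lemma 1.** *For admissible laws, the chain (2) has a unique stationary law $\nu$. It depends continuously on the score laws, and satisfies $\mathbb E e^{|\mathbf A|}\le C$ and $\mathbb EA_\gamma\le Cw_\gamma f_\gamma$.*

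*Proof.* Apart from a decaying initial term, $\sum_\gamma A_\gamma$ is a weighted sum of past scores with total weight at most one. Jensen's inequality gives the exponential moment, both for the chain started at zero and for any stationary law. The chain is Feller, so a stationary law exists. Taking expectations in (2) gives the bound on $\mathbb EA_\gamma$.

For uniqueness we use an asymptotic coupling argument, in the spirit of [10]. Along a common history of actions and scores, chains started at $\mathbf A$ and $\mathbf A'$ differ by $\lambda^n(\mathbf A-\mathbf A')$. The likelihood ratio of the two laws of histories is therefore at most $\exp(2\beta\|\mathbf A-\mathbf A'\|_\infty/r)$ in either direction. The two laws are thus equivalent, and time averages of bounded Lipschitz functions have the same limits from both starting points. Hence there is only one ergodic stationary law. Continuity follows from tightness and uniqueness. ∎

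The moment bound also gives $w_\gamma\ge c(\beta)>0$, so steady states exist by Brouwer's theorem.

### Proof of Theorem 1

We bound the mass of $\Omega=\{|\mathbf A|\le1/\Lambda\}$ from below using $\gamma$, and from above using $\delta$. The *lead* of an action is its attraction minus the largest other attraction. A lead $\Delta$ becomes $\lambda\Delta+rS$ if that action is chosen, and at least $\lambda\Delta-rS$ otherwise. Put

$$u=\Lambda/\beta=\max(\beta^{-2/3},r),\qquad j=\lceil u/r\rceil.$$

Then $j\le2u/r$ and $j-1\le\beta^{-2/3}/r$.

**Lemma 2.** *For every $\gamma$, we have $\nu(\Omega)\ge(w_\gamma/2-C/\beta)\,\Lambda^{-\kappa_\gamma}L^{-C/h}$.*

*Proof.* In the stationary chain, let $F$ be the event that at round $0$ we have $|\mathbf A|\le L$, the lead of $\gamma$ is at least $-L/\beta$, and $\gamma$ is chosen. An action with a smaller lead is chosen with probability at most $1/\beta$. With Lemma 1, this gives $\mathbb P(F)\ge w_\gamma-C/\beta$. By stationarity, it suffices to bound the probability of being in $\Omega$ at some fixed later time.

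*Case 1: $f_\gamma\ge\max(\beta^{-2},r/L^2)$.* Given $F$, require that $\gamma$ is chosen with a score in $[1,2]$ in rounds $0,\dots,j-1$. The first choice has already been made, and the lead never falls below $-L/\beta$. The conditional probability is therefore at least

$$(f_\gamma/D)^j(K\beta)^{-(j-1)}\ge\frac r{DL^2}\,(c\beta^{-3})^{\beta^{-2/3}/r}\ge L^{-C/h}.$$

Afterwards $|\mathbf A|\le L$, and the lead is at least $1-e^{-u}-L/\beta\ge u/2$.

Next require that $\gamma$ is chosen with score zero for $n=\lceil\log(L\Lambda)/h\rceil$ rounds. This brings the chain into $\Omega$, and has probability at least

$$q_\gamma^{\,n}\exp\Big(-K\sum_{i<n}e^{-\lambda^i\Lambda/2}\Big).$$

Since $e^{-x}\le1/x$, the terms with $\lambda^i\Lambda\ge2$ sum to at most $1/r$. There are at most $C(\log L)/h$ other terms. Also $q_\gamma^n\ge q_\gamma(L\Lambda)^{-\kappa_\gamma}$, and the claim follows.

*Case 2: $f_\gamma<\max(\beta^{-2},r/L^2)$.* We first show that $\nu(A_\gamma>1/\beta)\le w_\gamma/2$. If $f_\gamma<\beta^{-2}$, this follows from Lemma 1 and Markov's inequality.

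If $f_\gamma<r/L^2$, take $n=\lceil2L/h\rceil$. For $A_\gamma>1/\beta$ to hold, either $\gamma$ gave a trade in the last $n$ rounds, or $A_\gamma$ exceeded $\beta$ at the start of those rounds. The total probability is at most $nw_\gamma f_\gamma+Cw_\gamma/\beta\le w_\gamma/2$.

Intersecting $\{A_\gamma\le1/\beta\}$ with $F$ shows that $|\mathbf A|\le(L+1)/\beta$ with probability at least $w_\gamma/2-C/\beta$. From there, $\lceil\log(L+1)/h\rceil$ zero scores lead into $\Omega$. Each has probability at least $1-\bar f$, whichever action is chosen. ∎

**Lemma 3.** *If $f_\delta\ge f_*$, then $\nu(\Omega)\le\Lambda^{-\kappa_\delta}L^{C/h}$.*

*Proof.* Let $\Delta$ be the lead of $\delta$.

*Step 1: becoming loyal.* Starting in $\Omega$, require that $\delta$ is chosen with score at least $u^{-1/2}$ for $j$ rounds. The lead stays at least $-1/\Lambda$, so each round has probability at least $K^{-1}e^{-1/u}f_*e^{-D/u}\ge e^{-C/u}$. Since $jru^{-1/2}\ge u^{1/2}\ge1/\Lambda$, the lead is then nonnegative.

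Now require $\lceil1/r\rceil$ further choices of $\delta$ with score at least $1$. Each has probability at least $c$. In total, after a fixed number $n_0\le4/r$ of rounds, we have $\Delta\ge\frac12$ with probability at least $e^{-C/r}$.

*Step 2: staying loyal.* Put

$$\Delta_*=L/\Lambda,\qquad k=(1-1/L)\kappa_\delta,\qquad V(\Delta)=\max(\Delta,\Delta_*)^{-k}.$$

Note that $c\le kr\le C$ and $\lambda^{-k}\le C$. For $\Delta>\Delta_*$, let $\Delta'$ be the next lead. We split $\mathbb EV(\Delta')/V(\Delta)$ into three contributions.

(a) A choice of $\delta$ with score zero contributes at most $q_\delta\lambda^{-k}=q_\delta^{1/L}\le1-c/L$.

(b) A trade on $\delta$ contributes at most $C\int(1+rs/\Delta)^{-k}G_\delta(ds)\le C$. For $\Delta\le1$, split the integral at $s=\sqrt\Delta$ and use $1+rx\ge(1+x)^r$. This gives the bound $C(D\sqrt\Delta+\Delta^{kr/2})$. For a suitable constant $C_1$, it is at most $L^{-2}$ when $\Delta\le\Delta_0:=L^{-C_1}$.

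(c) The other actions have total probability at most $Ke^{-\beta\Delta}$. We claim that they contribute at most $C/\beta$.

If $\Lambda=r\beta$, the contribution is at most $Ke^{-\beta\Delta}(\Delta/\Delta_*)^k$. This decreases for $\Delta\ge\Delta_*$, because $\beta\Delta_*=L/r\ge k$. It is therefore at most $Ke^{-L/r}$.

If $\Lambda=\beta^{1/3}$, we use that $\log V$ is Lipschitz with constant $k/\Delta_*$. Thus $V(\lambda\Delta-rS)\le CV(\Delta)e^{CS/\Delta_*}$. By the Gaussian upper tail, the contribution is at most

$$C\exp(-\beta\Delta_*+C\Delta_*^{-2})=C\exp\big(-\beta^{2/3}(L-C/L^2)\big)\le C/\beta.$$

It follows that $V$ has nonpositive drift for $\Delta_*<\Delta\le\Delta_0$, and drift at most $C\Delta_0^{-k}$ for $\Delta>\Delta_0$. Let $\tau$ be the first time that $\Delta\le\Delta_*$. Starting from $\Delta\ge\frac12$, optional stopping gives $\Delta_*^{-k}\le2^k+C\Delta_0^{-k}\,\mathbb E\tau$. Since $\Lambda^{1/L}\le e$,

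$$\mathbb E\tau\ge c(\Delta_0/\Delta_*)^k\ge\Lambda^{\kappa_\delta}L^{-C/h}.$$

*Step 3: counting visits.* We argue as in Kac's recurrence formula [11]. In the two-sided stationary chain, let $E_i$ be the event that $\mathbf A(-n_0-i)\in\Omega$ and that $\Delta>\Delta_*$ at all times $-i,\dots,0$. By Steps 1 and 2,

$$\sum_{i\ge0}\mathbb P(E_i)\ge\nu(\Omega)\,e^{-C/r}\Lambda^{\kappa_\delta}L^{-C/h}.$$

On $\Omega$ we have $\Delta\le\Delta_*$, so $E_i$ and $E_{i'}$ are disjoint when $|i-i'|\ge n_0$. The sum is therefore at most $n_0\le4/r$. ∎

Lemmas 2 and 3 give (3). For (4), take $\delta$ with $f_\delta=f_{\max}$, and use $\kappa_\delta-\kappa_\gamma\ge(f_\delta-f_\gamma)/h$ and $\log\Lambda\ge L/3$. If $f_\delta-f_\gamma\ge C'(\log L)/L$ with $C'$ large, then (3) gives $w_\gamma\le C/L$. The remaining actions contribute at most $C'(\log L)/L$ to (4). ∎

### Proof of Theorem 2

Pass to a subsequence on which all action frequencies and fill probabilities converge. In the fully adaptive model, one side of each market has all its valid orders filled, so $f_{\max}\ge\max_mQ_m^-$. In the reduced model, all fill probabilities are at least $Q(1-p)/p$. Theorem 1 therefore applies. In the limit, each type uses only actions that maximise its fill probability.

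In the fully adaptive model, suppose that one side of market $m$ has positive limiting mass. Its fill probability is $f_{\max}>0$. By the identity $f_m^+N_m^+=f_m^-N_m^-$, the other side also has positive mass. Both sides thus have fill probability $f_{\max}$, so their masses are equal. Now (1) gives $f_{\max}=Q_m^-$, so $m$ minimises $|\theta_m|$.

In the reduced model, buy and sell orders have equal total mass. If some market is unbalanced in the limit, then one market $m$ has excess buyers and the other, $m'$, has excess sellers. Type 1 must use $m$, and type 2 must use $m'$. By (1), the side in excess has the lower fill probability. Writing $f^{(g)}_m$ for the fill probability of type $g$ at market $m$, we obtain the contradiction

$$f^{(1)}_m\ge f^{(1)}_{m'}>f^{(2)}_{m'}\ge f^{(2)}_m>f^{(1)}_m.$$

In both models, (5) now follows from (1). ∎

### Switching Rates at Fixed Memory

From now on $r$ is fixed and constants may depend on it. All laws are admissible with $f\ge f_*$, and they may vary with $\beta$. Put $\rho(x)=1/(1+e^x)$.

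For $W$ as in (6), let $Y=\lambda W+rS'$, where $S'$ is independent with law $G$. This is the attraction just after a trade. Conditioning on the time since the last trade gives

$$\varepsilon(f,G)=f\sum_{k\ge0}q^k\,\mathbb E\rho(\beta\lambda^kY). \tag{11}$$

**Lemma 4.** *With $\kappa=\kappa(f)$, we have $\mathbb EY^{-\kappa-1/2}\le C$ and $\varepsilon(f,G)\asymp\beta^{-\kappa}$. If $f\to Q$ and $G\to G_0$ in total variation as $\beta\to\infty$, then*

$$\varepsilon(f,G)=(1+o(1))\,\beta^{\kappa(Q)-\kappa(f)}\,\varepsilon(Q,G_0). \tag{12}$$

*Proof.* The Laplace transform of a score satisfies $\varphi(u)\le\min(1,q+D/u)$. In the product $\mathbb Ee^{-uW}=\prod_k\varphi(ur\lambda^k)$, keep only the factors with $ur\lambda^k\ge1$. This gives $\mathbb Ee^{-uW}\le Cu^{-\kappa}$, and hence $\mathbb Ee^{-uY}\le\min(1,Cu^{-\kappa-1})$. Integrating against $u^{\kappa-1/2}du$ proves the moment bound.

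Since $q=\lambda^\kappa$, equation (11) gives

$$\beta^\kappa\varepsilon(f,G)=f\,\mathbb E\big[Y^{-\kappa}\Theta_\kappa(\beta Y)\big]+o(1),\qquad\Theta_\kappa(x)=\sum_{k\in\mathbb Z}(\lambda^kx)^\kappa\rho(\lambda^kx).$$

The added terms with $k<0$ account for the $o(1)$. The function $\Theta_\kappa(x)$ is positive, jointly continuous and invariant under $x\mapsto\lambda x$. It is therefore bounded above and below, which gives $\varepsilon\asymp\beta^{-\kappa}$.

For (12), pass to a subsequence on which $L$ converges modulo $h$. The law of $Y$ converges, and $Y^{-\kappa}$ is uniformly integrable. Hence $\beta^{\kappa(f)}\varepsilon(f,G)$ and $\beta^{\kappa(Q)}\varepsilon(Q,G_0)$ have the same positive limit. ∎

**Lemma 5.** *For $K=2$, we have $\log(w_1/w_2)=(\kappa_1-\kappa_2)L+O(1)$. If also $f_1-f_2\to0$, then*

$$\frac{w_1}{w_2}=(1+o(1))\,\frac{\varepsilon(f_2,G_2)}{\varepsilon(f_1,G_1)}.$$

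*Proof.* Let $X=\beta(A_1-A_2)$, so that action 2 is chosen with probability $\rho(X)$.

*Step 1: the escape rate.* Starting from $X=x$, the first trade is on action 2 with probability

$$\psi(x)=f_2\sum_{k\ge0}q_1^k\rho(\lambda^kx)\prod_{i<k}\big[1+(q_2/q_1-1)\rho(\lambda^ix)\big].$$

Coupling the choices from two starting points shows that $\psi$ is Lipschitz with constant $1/r$.

For $x>0$, let $k_x$ be the first $k\ge0$ with $\lambda^kx\le1$. Then $\sum_{i<k_x}\rho(\lambda^ix)\le C$, so the products with $k\le k_x$ lie between two positive constants. Since $q_1^k=x^{-\kappa_1}(\lambda^kx)^{\kappa_1}$, the terms with $k\le k_x$ have a sum of order $q_1^{k_x}$. The terms with $k\ge k_x+l$ require $k_x+l$ initial zero scores, so they sum to at most $Cq_1^{k_x}(1-f_*)^l$. Thus $\psi(x)\asymp\min(1,x^{-\kappa_1})$.

By Lemma 4,

$$\Gamma_1:=f_1\,\mathbb E\psi(\beta Y_1)\asymp\beta^{-\kappa_1},$$

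and $\psi(\beta Y_1)/\Gamma_1$ is uniformly integrable.

If $f_1-f_2\to0$, then for each fixed $l$ the products with $k\le k_x+l$ tend to one, uniformly in $x>0$. Letting $l\to\infty$ and using (11), we get $\Gamma_1=(1+o(1))f_1\,\varepsilon(f_1,G_1)$.

Define $\Gamma_2$ symmetrically. It remains to prove that $w_1\Gamma_1=(1+o(1))\,w_2\Gamma_2$.

*Step 2: the switching flux.* In the stationary chain, let $E$ be the event that round $0$ is a trade on action 1 and the next trade is on action 2. Put $\Phi=\mathbb P(E)$. Switches alternate in direction, so exchanging the two actions gives the same $\Phi$.

Let $n=\lceil L^2\rceil$. Call round $t$ *open* if $|X_t|\le n$ or the less attractive action is chosen, and let $\omega$ be the probability of this. Call a quantity *negligible* if it decays faster than every power of $\beta$. Then $\omega-\mathbb P(|X|\le n)\le e^{-n}$ is negligible.

A run of $CL$ zero scores shows that $\mathbb P(|X|\le n)\ge\beta^{-C}$. From $|X|\le n$, a run of $C\log L$ zero scores gives $|X|\le1$, after which a switch has probability at least $c$. Therefore

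$$\Phi\ge\beta^{-C},\qquad\omega\le L^C\Phi. \tag{13}$$

Next condition on any history up to the occurrence of a trade in round $0$, but not on its score. We claim that one of the rounds $1,\dots,n$ is open with probability at most $\beta^{-c}$.

Suppose that $|X_t|\le n$, and let $s\ge0$ be the last trade before $t$. Then either at least $L/(2h)$ zero scores follow round $s$, or $|X_{s+1}|\le n\sqrt\beta$. For given $s$, the first event has probability at most $(1-f_*)^{L/(2h)}$. The second has probability at most $Cn/\sqrt\beta$, by the density bound. Summing over $s$ and adding $ne^{-n}$ proves the claim.

*Step 3: almost every switch ends a long loyal period.* Let $Z$ be the event that $X_{-n}>0$ and none of the rounds $-n,\dots,0$ is open. The sign of $X$ can change only in an open round. So on $E\setminus Z$, one of these rounds is open.

Up to negligible probability, the next trade occurs by round $n$. If its round is open, Step 2 bounds the probability by $(n+1)\omega\beta^{-c}$.

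Otherwise $X_1<0$, although round $0$ was a trade on action 1. Up to negligible probability, this requires $-n\le X_0<0$ and a score below $n/(\beta r)$. That has probability at most $C\omega n/\beta$. By (13), we conclude that $\mathbb P(E\setminus Z)=o(\Phi)$.

*Step 4: comparison with a permanently loyal trader.* Let $\tilde X$ start from $X_{-n}$ and always use action 1, with scores independent of $X_{-n}$. On $\{X_{-n}>0\}$, couple it to agree with $X$ until the first open round. The event $\tilde Z=\{\tilde X_t>n\text{ for }-n\le t\le0\}$ contains $Z$, and differs from it by negligible probability.

Extend the scores of $\tilde X$ independently into the past. Given a trade in round $0$, they define a copy of $Y_1$ independent of $X_{-n}$, and $\mathbb E|\tilde X_1-\beta Y_1|\le C\beta\lambda^n$ is negligible. Since $\psi$ is Lipschitz,

$$(1+o(1))\,\Phi=f_1\,\mathbb E\big[\mathbf 1_{\tilde Z}\,\psi(\beta Y_1)\big]\le\mathbb P(X>0)\,\Gamma_1.$$

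Together with (13) and $\Gamma_1\le\beta^{-c}$, this gives $n\omega=o(\mathbb P(X>0))$. Hence $\mathbb P(\tilde Z\mid X_{-n}>0)\to1$ and $w_1=(1+o(1))\mathbb P(X>0)$. Uniform integrability now gives $\Phi=(1+o(1))w_1\Gamma_1$. The same argument applies to action 2. ∎

### Proof of Theorem 3

**Coordinates.** Suppose that a fraction $x_g$ of type $g$ goes to market 1, so that $M=x_1+x_2-1$. Let $z_m$ be the fraction of the orders at market $m$ that are on its disfavoured side. Counting orders gives

$$n_m(\tfrac12-z_m)=\tfrac14(2p-1)(x_1-x_2),\qquad m=1,2.$$

Define $\xi$ by writing this common value as $n_1n_2\xi/L$. Then

$$z_1=\tfrac12-n_2\xi/L,\qquad z_2=\tfrac12-n_1\xi/L. \tag{14}$$

With $v(z)=\min(Qz,Q^+(1-z))$, the two sides have fill probabilities $f^-=v(z)/z$ and $f^+=v(z)/(1-z)$. The two types have $f_{\rm home}=pf^++(1-p)f^-$ and $f_{\rm away}=(1-p)f^++pf^-$.

Let $U_g$ be the stationary value of $\log(w_1/w_2)$ for type $g$ in this environment. The steady state equations are

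$$U_g=\log\frac{x_g}{1-x_g},\qquad g=1,2. \tag{15}$$

**Compactness.** Lemma 5 gives

$$U_1-U_2=L\sum_m\big[\kappa(f_{\rm home}(z_m))-\kappa(f_{\rm away}(z_m))\big]+O(1).$$

Moreover,

$$f_{\rm home}(z)-f_{\rm away}(z)=(2p-1)(2z-1)\frac{v(z)}{z(1-z)},\qquad\frac{v(z)}{z(1-z)}\ge Q.$$

By (14), it follows that $\operatorname{sgn}(\xi)(U_1-U_2)\le C-c|\xi|$. In a steady state the left side is nonnegative, by (15). So $\xi$ is bounded.

All fill probabilities are then $Q+O(1/L)$, and Lemma 5 shows that $U_1$ and $U_2$ are bounded. Thus the pairs $(M,\xi)$ of all steady states lie in a fixed compact subset of $(-1,1)\times\mathbb R$.

**The limiting equations.** Near $z=\frac12$ we have $f^-=Q$ and $f^+=Qz/(1-z)$, because $Q^+>Q$. Put $\chi=Q\kappa'(Q)=Q/(h(1-Q))$. For $z=\frac12-y/L$ with $y$ bounded,

$$L[\kappa(f_{\rm home})-\kappa(Q)]=-4\chi py+o(1),\qquad L[\kappa(f_{\rm away})-\kappa(Q)]=-4\chi(1-p)y+o(1).$$

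The laws of the positive scores converge to $G_{\rm home}$ and $G_{\rm away}$. Lemma 5, together with (7), (12) and (14), now gives

$$U_{1,2}=2\chi\xi M\pm2(2p-1)(J-\chi\xi)+o(1),$$

uniformly on compact sets of $(M,\xi)$. Both right sides of (15) equal $2\operatorname{artanh}M+o(1)$. The limiting equations are therefore

$$\chi\xi=J,\qquad\chi\xi M=\operatorname{artanh}M. \tag{16}$$

This proves (8). Equation (9) follows from

$$R=2R_\infty\sum_mn_mz_m=R_\infty\big[1-(1-M^2)\xi/L\big].$$

**Existence.** For large $\beta$, every $(M,\xi)$ in a given compact set corresponds to some $x_1,x_2\in(0,1)$. By Lemma 1, both sides of (15) are continuous in $(M,\xi)$.

A nonzero solution of (8) has $J(1-M^2)<1$, by strict concavity of $\tanh$ on $(0,\infty)$. It therefore gives a solution of (16) with nonsingular Jacobian. Such a solution has nonzero Brouwer degree, so it persists under uniformly small continuous perturbations. This gives steady states converging to it.

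On the line $M=0$, symmetry makes the two equations (15) equivalent. The intermediate value theorem then gives a solution with $\xi\to J/\chi$.

**The bound on the coupling.** For either score law in (7), put

$$\mathcal L(\beta)=\mathbb Ee^{-\beta W}=\prod_{k\ge0}\varphi(\beta r\lambda^k),$$

and let $l=\lfloor(\log2)/h\rfloor\ge1$. Then $\mathcal L(2\beta)\le\mathcal L(\beta\lambda^{-l})=((1-Q)^l+o(1))\,\mathcal L(\beta)$. Since $e^{-x}-e^{-2x}\le\rho(x)\le e^{-x}$,

$$\log\big(1-(1-Q)^l\big)+o(1)\le\log\frac{\varepsilon}{\mathcal L(\beta)}\le0. \tag{17}$$

Let $H(t)=\log\varphi_{\rm away}(e^t)-\log\varphi_{\rm home}(e^t)$, so that $I=\int H\,dt$. The law $G^+$ strictly dominates $G^-$ in likelihood ratio, so $H>0$. Also $H(t)=O(e^{-|t|})$. Therefore

$$\log\frac{\mathcal L_{\rm away}(\beta)}{\mathcal L_{\rm home}(\beta)}=\sum_{k\in\mathbb Z}H(\log(\beta r)-kh)+o(1).$$

By the Euler–Maclaurin formula, this sum differs from $I/h$ by at most $\frac h{12}\int|H''|\,dt$.

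Write $\langle\cdot\rangle_u$ for expectation under the score law tilted by $e^{-uS}$, where $u=e^t$. Then

$$\partial_t\log\varphi=-\langle uS\rangle_u,\qquad\partial_t^2\log\varphi=\operatorname{Var}_u(uS)-\langle uS\rangle_u.$$

The first identity gives $\int\langle uS\rangle_u\,dt=-\log(1-Q)$. The variance has the same integral, since $\partial_t\log\varphi$ vanishes at both ends. Hence $\int|H''|\,dt\le-4\log(1-Q)$. Together with (17), this proves (10). ∎

### Numerical Evaluation

The three theorems use no numerical input. The comparison with the phase diagram of [1] uses the value of $I$ at the standard parameters.

For a unit-variance Gaussian with mean $\mu$, conditioned to be positive, the Laplace transform is $\mathcal R(u-\mu)/\mathcal R(-\mu)$, where $\mathcal R$ is the Mills ratio. Taking $\mu=0.7$ and $\mu=0.3$ gives the following values.

| $\log_2u$ | −4 | −3 | −2 | −1 | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
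|---|---|---|---|---|---|---|---|---|---|---|---|
| $10^4H$ | 43 | 83 | 153 | 258 | 370 | 407 | 326 | 205 | 114 | 60 | 30 |

The two tails are asymptotically geometric and add about $75$ to the sum. The trapezoidal rule then gives $I\approx0.2124\log2\approx0.147$. By (10), the conclusion $J>1$ at $r=0.1$ needs only $I>0.131$.

## References

1. A. Alorić, P. Sollich, P. McBurney and T. Galla, Emergence of cooperative long-term market loyalty in double auction markets, arXiv:1510.07927.
2. R. Nicole and P. Sollich, Dynamical selection of Nash equilibria using Experience Weighted Attraction Learning: emergence of heterogeneous mixed equilibria, arXiv:1706.09763.
3. A. Alorić and P. Sollich, Market fragmentation and market consolidation: multiple steady states in systems of adaptive traders choosing where to trade, arXiv:1902.06549.
4. R. Nicole, A. Alorić and P. Sollich, Fragmentation in trader preferences among multiple markets: market coexistence versus single market dominance, arXiv:2012.04103.
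5. G. Weisbuch, A. Kirman and D. Herreiner, Market organisation and trading relationships, *Economic Journal* 110, 411 (2000).
6. R. Sarin and F. Vahid, Payoff assessments without probabilities: a simple dynamic model of choice, *Games and Economic Behavior* 28, 294 (1999).
7. J. Denrell and J. G. March, Adaptation as information restriction: the hot stove effect, *Organization Science* 12, 523 (2001).
8. K. Xu and S.-Y. Yun, Reinforcement with fading memories, *Mathematics of Operations Research* (2020), arXiv:1907.12227.
9. C. R. Doering, K. V. Sargsyan and L. M. Sander, Extinction times for birth-death processes: exact results, continuum asymptotics, and the failure of the Fokker–Planck approximation, *Multiscale Modeling and Simulation* 3, 283 (2005).
10. M. Hairer, J. C. Mattingly and M. Scheutzow, Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations, *Probability Theory and Related Fields* 149, 223 (2011).
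11. M. Kac, On the notion of recurrence in discrete stochastic processes, *Bulletin of the American Mathematical Society* 53, 1002 (1947).
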